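# Sufficient Forecasting With Many Persistent Factors: Spurious Indices and Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sufficient forecasting (SF) extracts a few predictive indices from $K$ estimated factors. Its theory lets $K$ diverge but holds the persistence of the factors fixed. This article asks how many factors a sample of length $T$ can support when the factors are Gaussian with autoregressive root $1-\delta$ close to one. First, we show that the threshold for consistency of SF is $K=o(T\delta)$. At the threshold we obtain the limiting eigenvalues and angles in closed form. There SF is inconsistent even for a linear forecasting function, and it reports indices that do not exist. Second, we show that applying SF to contrasts of adjacent block averages extends consistency to $K=o(T\sqrt\delta)$, with the forecasting function still unknown. Third, we prove that no estimator goes further, even if it observes the factors and knows the forecasting function.

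**KEYWORDS:** Factor models; Near unit roots; Phase transition; Pre-averaging; Sliced inverse regression; Spurious regression

## 1. Introduction

Large economic panels are commonly summarized by principal components before they are used in a forecast (Stock and Watson 2002). Fan, Xue, and Yao (2017) introduced sufficient forecasting (SF), which applies sliced inverse regression (Li 1991) to these components and thereby allows an unknown nonlinear forecasting function. Luo et al. (2022) and Yu, Yao, and Xue (2022) let the number of factors $K$ diverge. With $p$ predictors and $T$ periods, they obtained consistency for $K=o(\min\{p^{1/3},T^{1/2}\})$. For independent data, Lin, Zhao, and Liu (2018) showed that sliced inverse regression is consistent exactly when the dimension is of smaller order than the sample size.

However, the time series results assume geometric mixing at a fixed rate, while factors such as interest rates and valuation ratios have roots $\rho=1-\delta$ near one. The usual advice is to replace $T$ by the effective sample size $T\delta$. We show that this advice describes SF correctly but understates what the data contain.

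First, we determine when SF breaks down. It is consistent if $K=o(T\delta)$. When $T\delta/K\to c\in(0,\infty)$, Theorem 3.2 gives the limits of its eigenvalues and of its angles to the true directions. The angles are positive, although $K/T\to0$ and the linearity and coverage conditions hold exactly. With Gaussian forecast errors and $H$ slices, $H-1$ eigenvalues have positive limits, whatever the true number of indices.

Second, we repair the procedure. Replacing the predictors and the slice indicators by differences of adjacent block averages gives consistency for $K=o(T\sqrt\delta)$ (Theorem 4.1). The blocks have length $\delta^{-1/2}$, far below the correlation time $\delta^{-1}$.

Third, we show that this range cannot be enlarged. Theorem 4.2 applies to each factor process and each forecasting function in our class, not only to a least favorable one.

The closest work concerns linear regression. Bresler et al. (2020) showed that, in the worst case, misspecified regression on a Markov chain loses a full factor of the mixing time. For a correctly specified linear model with Gaussian autoregressive covariates, they gave an algorithm that loses only its square root, provided the dimension exceeds a high power of the mixing time. We obtain the square root for an unknown multi-index function of latent factors, without that proviso, and prove it necessary. Atanasov, Zavatone-Veth, and Pehlevan (2024), Moniri and Hassani (2024), and Lahiry and Tieplova (2026) computed exact ridge risks with correlated samples, for linear models with dimension proportional to $T$. Our Lemma S.3 is a counterpart of their trace formulas for $K/T\to0$.

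Several ideas are borrowed. The regression view of inverse regression is from Chen and Li (1998). Block contrasts with a square-root window are the pre-averaging device of high-frequency econometrics (Jacod et al. 2009). The mechanism behind the false indices is related to spurious regression (Phillips 1998) and spurious factors (Onatski and Wang 2021), although here the factors are real and well estimated.

Section 2 describes the model. Sections 3 and 4 establish the two thresholds, Section 5 evaluates the limits numerically, and Section 6 concludes. All proofs are in the supplementary materials that follow.

## 2. Sufficient Forecasting as a Regression

### 2.1. Model and Estimator

For $1\le t\le T$, let
$$
x_t=Bf_t+u_t,\qquad y_{t+1}=g(z_t)+\epsilon_{t+1},\qquad z_t=\Phi'f_t. \tag{2.1}
$$
Here $B$ is $p\times K$, $\operatorname{cov}(f_t)=I_K$, and $\Phi$ is $K\times L$ with orthonormal columns. Stacking time points as rows gives matrices $X,F,U,Z$, with $X=FB'+U$. We write $A^+$ for the Moore–Penrose inverse, $[A]_K$ for the best rank-$K$ approximation, $\Pi_A$ for the projection onto the column space, and $\|A\|$ for the spectral norm. Let $J=I_T-\mathbf 1\mathbf 1'/T$.

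Divide the responses into $H$ slices at their sample quantiles of orders $h/H$. Let $\widehat W$ be $\sqrt H$ times the $T\times H$ matrix of slice indicators. Principal components of the demeaned panel give $[JX]_K=\widehat F\widehat B'$, with $\widehat F'\widehat F=TI_K$. SF takes the leading eigenvectors $\widehat\phi_1,\dots,\widehat\phi_L$ of
$$
\widehat\Sigma_{f|y}=T^{-2}\widehat F'\widehat W\widehat W'\widehat F
$$
and uses the predictive coefficients $\widehat\zeta_l=\widehat B(\widehat B'\widehat B)^{-1}\widehat\phi_l$.

An estimate $\widehat\zeta\in\mathbb R^{p\times L}$ loads on the factors through $B'\widehat\zeta$, so we measure its error by
$$
\ell(\widehat\zeta)=\|(I-\Pi_{B'\widehat\zeta})\Phi\|.
$$
This is the sine of the largest principal angle, and it does not depend on how the factors are rotated. Consistency means $\ell\to_p0$.

### 2.2. Connection to Time Series Regression

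The nonzero eigenvalues of $\widehat\Sigma_{f|y}$ are those of the $H\times H$ matrix $\widehat S=T^{-1}\widehat W'\Pi_{\widehat F}\widehat W$. If $\widehat v_l$ is the $l$th unit eigenvector of $\widehat S$, then
$$
\widehat\zeta_l\ \propto\ [JX]_K^+\widehat W\widehat v_l. \tag{2.2}
$$
Thus SF is a principal component regression of the slice indicators.

Define $W$, with rows $w_t'$, in the same way from the population quantiles. Put
$$
\tau(z)=\mathbb E(w_t\mid z_t=z),\qquad a_0=\mathbb E\tau(z_t),\qquad a=\mathbb E\{z_t\tau(z_t)'\}.
$$
Then
$$
W=\mathbf 1a_0'+Za+V+E, \tag{2.3}
$$
where $V$ has rows $\{\tau(z_t)-a_0-a'z_t\}'$ and $E$ has rows $\{w_t-\tau(z_t)\}'$. The remainder $V$ is uncorrelated with Gaussian factors. It is persistent, however, so many persistent factors can fit it in sample.

## 3. The Threshold of Sufficient Forecasting

### 3.1. Assumptions

The integers $L<H$, the function $g$, the law of $\epsilon_t$, and a constant $M\ge1$ are fixed. Everything else may depend on $T$. We take $K$ and $L$ as known.

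**Assumption 3.1 (Loadings and residuals).** We have $p\to\infty$, and the eigenvalues of $B'B/p$ lie in $[M^{-1},M]$. For all unit vectors $v,w$ and all real $s$, $\mathbb E\exp(s\,v'Uw)\le\exp(Ms^2)$.

**Assumption 3.2 (Persistence).** The process $\{f_t\}_{t\in\mathbb Z}$ is centered, stationary, and Gaussian. For some $\delta=1-\rho\in(0,1]$ with $T\delta\to\infty$, its spectral density matrix satisfies
$$
M^{-1}s_\delta(\omega)I_K\preceq\mathcal S(\omega)\preceq Ms_\delta(\omega)I_K,
\qquad s_\delta(\omega)=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}.
$$
Spectral densities are taken with respect to $d\omega/2\pi$.

**Assumption 3.3 (Link and errors).** The $\epsilon_t$ are iid and independent of $(F,U)$. Their density is positive and bounded, with two bounded continuous derivatives. The function $g$ is twice continuously differentiable, with derivatives of at most polynomial growth. The matrix $a$ has rank $L$.

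Assumption 3.2 covers independent standardized AR(1) factors with roots $\alpha_j\ge0$ such that $1-\alpha_j\asymp\delta$. This includes the simulation design of Yu, Yao, and Xue (2022). Gaussianity makes their linearity condition exact, and the rank condition is their coverage condition.

### 3.2. Asymptotic Properties of the Estimated Directions

Expand $\tau$ in Hermite polynomials of $z\sim N(0,I_L)$. Let $A_k$ be the covariance matrix of its component of total degree $k$. Then $A_1=a'a$ and $\sum_{k\ge1}A_k=\operatorname{cov}\tau(z)$.

**Theorem 3.1.** Under Assumptions 3.1–3.3, if $K=o(T\delta)$, then $\widehat S\to_pA_1$ and SF is consistent.

For $c>0$, define
$$
\kappa=1+\sqrt{1+c^2},\qquad
\gamma_k=\frac{2}{\kappa+kc},\qquad
\eta_k=\frac{2\kappa}{(\kappa+kc)^2}\Big(k+\frac{c}{\sqrt{1+c^2}}\Big), \tag{3.1}
$$
and
$$
S=A_1+\sum_{k\ge2}\gamma_kA_k,\qquad N=\sum_{k\ge2}\eta_kA_k .
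$$

**Theorem 3.2.** Let Assumptions 3.1–3.3 hold, and let the factors be independent AR(1) processes with common root $1-\delta$. Suppose that $K\to\infty$, $K/T\to0$, and $T\delta/K\to c\in(0,\infty)$.

(i) $\widehat S\to_pS$. If $\epsilon_t$ is Gaussian, then $S$ has rank $H-1$.

(ii) Suppose that $l\le L$ and that the $l$th eigenvalue of $S$ is simple, with eigenvector $v_l$. The angle $\theta_l$ between $B'\widehat\zeta_l$ and the column space of $\Phi$ satisfies
$$
\sin^2\theta_l\to_p\frac{v_l'Nv_l}{v_l'(A_1+N)v_l}>0 .
$$

(iii) Whether or not the eigenvalues are simple, there is $\beta>0$ such that $\mathbb P\{\ell(\widehat\zeta)\ge\beta\}\to1$.

**Remark 3.1.** The failure does not require a nonlinear $g$. Slicing makes $\tau$ bounded, and a bounded nonconstant function has Hermite components of degree two or more. Part (i) also shows that, with Gaussian errors, counting the nonvanishing eigenvalues returns $H-1$ indices in place of $L$.

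**Remark 3.2.** Take $K\sim T^{1/3}$, $\delta=T^{-2/3}$, and $p=T^2$. The growth conditions of Yu, Yao, and Xue (2022) hold and the effective sample size diverges, yet SF is inconsistent. This does not contradict their results, in which the mixing rate is fixed.

## 4. The Threshold of the Estimation Problem

### 4.1. Sufficient Forecasting With Block Contrasts

Fix an integer $m\ge1$ and form $n=\lfloor T/(2m)\rfloor$ consecutive blocks of length $2m$. Let $D$ be the $n\times T$ matrix whose $b$th row equals $-(2m)^{-1/2}$ on the first half of block $b$, $(2m)^{-1/2}$ on its second half, and zero elsewhere. Then $DD'=I_n$ and $D\mathbf 1=0$.

> **Algorithm 1** (Contrast SF)
>
> **Input:** $\{x_t,y_{t+1}\}_{t=1}^T$ and the integers $K,L,H,m$.
>
> 1. Slice the original responses to obtain $\widehat W$.
> 2. Form $DX$ and $D\widehat W$.
> 3. Compute the $p\times H$ matrix $\widehat\Gamma=[DX]_K^+D\widehat W$.
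>
> **Output:** the $L$ leading left singular vectors $\widetilde\zeta$ of $\widehat\Gamma$.

**Theorem 4.1.** Under Assumptions 3.1–3.3, if $m\ge\delta^{-1/2}$ and $Km/T\to0$, then
$$
\ell(\widetilde\zeta)^2=O_p\Big(\frac{Km}{T}+\frac1{T\delta}+\frac1p\Big).
$$
In particular, $m=\lceil\delta^{-1/2}\rceil$ gives consistency whenever $K=o(T\sqrt\delta)$.

In the example of Remark 3.2, the squared error is $O_p(T^{-1/3})$.

**Remark 4.1.** Informally, for $m\le1/\delta$ a contrast of a factor has variance of order $m^2\delta$. So does a contrast of $V$, whereas a contrast of $E$ has variance of order one. With about $T/m$ contrasts, this suggests a squared error of $Km/T+K/(Tm\delta)$. First differences ($m=1$) and long blocks ($m=1/\delta$) both give $K/(T\delta)$, and the best choice is their geometric mean.

**Remark 4.2.** Little is lost if $\delta$ is unknown. For any sequence $b_T\to\infty$, the choice $m=\lfloor T/(Kb_T)\rfloor$ is consistent whenever $2Kb_T\le T\sqrt\delta$.

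### 4.2. A Matching Impossibility Result

**Theorem 4.2.** Let Assumptions 3.2 and 3.3 hold with Gaussian $\epsilon_t$. Suppose that $K\le T$ and $\liminf K/(T\sqrt\delta)>0$. Draw $\Phi$ uniformly, independently of $(F,U,\epsilon)$. For every $\alpha>0$ there is $\beta>0$ such that every estimator satisfies
$$
\limsup_{T\to\infty}\mathbb P\{\ell(\widehat\zeta)\le\beta\}\le\alpha .
$$
This holds even if the estimator is given $F$, $U$, $B$, $g$, and the error variance.

Combining the four theorems gives the main conclusion.

**Corollary 4.1.** Fix $g$ and a Gaussian error law satisfying Assumption 3.3. Let $K\to\infty$, $K\le p$, and $K=o(T)$. Let $\delta_0\in(0,1]$ satisfy $T\delta_0\to\infty$. Consider all sequences of models that satisfy Assumptions 3.1–3.3 with $\delta\ge\delta_0$.

(i) SF is consistent along all of them if and only if $K=o(T\delta_0)$.

(ii) Some estimator is consistent along all of them if and only if $K=o(T\sqrt{\delta_0})$. Contrast SF with $m=\lceil\delta_0^{-1/2}\rceil$ is then such an estimator.

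## 5. Numerical Illustration

Table 1 evaluates (3.1); it is not based on simulation. The weight $\gamma_k$ is the share of the variance of a degree-$k$ component that the irrelevant factors fit in sample. The weight $\eta_k$ is the resulting squared coefficient error per unit of that variance.

**Table 1.** Limiting weights at the threshold of SF.

| $c=T\delta/K$ | $\gamma_2$ | $\gamma_3$ | $\eta_2$ | $\eta_3$ |
|---|---|---|---|---|
| 10 | 0.064 | 0.049 | 0.069 | 0.052 |
| 3 | 0.197 | 0.152 | 0.238 | 0.190 |
| 1 | 0.453 | 0.369 | 0.671 | 0.611 |
| 0.25 | 0.790 | 0.719 | 1.422 | 1.703 |
| $c\downarrow0$ | 1 | 1 | 2 | 3 |

For example, $T=1000$, $K=20$, and $\rho=0.98$ correspond to $c=1$. Although $K/T=0.02$, the limiting formula attributes 45% of a quadratic component to irrelevant factors. The ratio $K/(T\sqrt\delta)$ that governs contrast SF is 0.14.

## 6. Conclusion

With persistent factors, SF can handle $o(T\delta)$ factors, while the data support $o(T\sqrt\delta)$. A block contrast closes the gap. Our results assume Gaussian factors, and we do not claim that the rate in Theorem 4.1 is optimal below the threshold. The impossibility theorem concerns the forecasting directions. It does not exclude good one-step forecasts, which persistence itself can supply.

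## Supplementary Materials

### S.1. Preliminaries

The symbol $\lesssim$ hides constants that do not depend on $T$. Let $R_k=(\rho^{k|s-t|})_{s,t\le T}$ and $R=R_1$, so that $\|R_k\|\le2/\delta$. Assumption 3.2 gives
$$
M^{-1}I_K\otimes R\preceq\operatorname{cov}(\operatorname{vec}F)\preceq M I_K\otimes R .
$$
Hence $\mathbb E\|z_s-z_t\|^2\lesssim\delta|s-t|$. If $\nabla\psi$ has polynomial growth, Gaussian moment bounds and Hölder's inequality yield
$$
\|\psi(z_s)-\psi(z_t)\|_{L^4}^2\lesssim\delta|s-t|. \tag{S.1}
$$

We use three standard facts about centered Gaussian variables.

- **(G1)** If $Y$ has covariance $\Lambda$, then $\operatorname{var}\psi(Y)\le\mathbb E\{\nabla\psi(Y)'\Lambda\nabla\psi(Y)\}$. This is the Poincaré inequality.
- **(G2)** Let $Y$ be a Gaussian matrix with $K$ columns such that $\|\operatorname{cov}(Yv)\|\le b$ for all unit $v$. Then $\|Y'Y-\mathbb EY'Y\|=O_p\{(Kb\|\mathbb EY'Y\|)^{1/2}+Kb\}$. This follows from Bernstein's inequality for $\|Yv\|^2$ and a net of size $9^K$.
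- **(G3)** If $\mathbb Er(z_t)=0$ and $\mathbb E\{z_tr(z_t)\}=0$, then $\mathbb E\{Yr(z_t)\}=0$ for every $Y$ jointly Gaussian with $z_t$. Indeed, $\mathbb E(Y\mid z_t)$ is linear.

Conditioning on $F$ and applying (G1) shows that the empirical distribution function of the responses has variance $O(1/(T\delta))$ at each point. Its mean is continuous and strictly increasing. The sample quantiles are therefore consistent, and
$$
\|\widehat W-W\|=o_p(\sqrt T). \tag{S.2}
$$

The first lemma removes the effect of estimating the factors.

**Lemma S.1.** Let $D$ be any deterministic $n\times T$ matrix with orthonormal rows, where $n\to\infty$, and let $\nu^2\ge n$. Suppose that $DF$ has rank $K$, $\|(DF)^+\|=O_p(1/\nu)$, and $\|D\widehat W\|=O_p(\nu)$. Then
$$
\sqrt p\,\big\|[DX]_K^+D\widehat W-B(B'B)^{-1}(DF)^+D\widehat W\big\|
+\big\|\Pi_{[DX]_K}-\Pi_{DF}\big\|=O_p(n^{-1/2}+p^{-1/2}).
$$

*Proof.* Put $Y_0=DFB'$ and $Y=[DX]_K$. Then $Y_0^+=B(B'B)^{-1}(DF)^+$ has norm $O_p(1/(\nu\sqrt p))$. Assumption 3.1 and a net argument give
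$$
\|Y-Y_0\|\le2\|DU\|=O_p(\sqrt{n+p}).
$$
Thus $\|Y_0^+\|\|Y-Y_0\|=O_p(n^{-1/2}+p^{-1/2})$. With probability tending to one, $Y$ has rank $K$ and $\|Y^+\|\le2\|Y_0^+\|$. For matrices of equal rank (Wedin 1973),
$$
\|Y^+-Y_0^+\|\le2\|Y^+\|\|Y_0^+\|\|Y-Y_0\|,\qquad
\|\Pi_Y-\Pi_{Y_0}\|\le\|Y_0^+\|\|Y-Y_0\|. \tag{S.3}
$$
Both claims follow. ∎

Take $n=T-1$ and $D'D=J$, and use (S.2). Whenever $\|(F'JF/T)^{-1}\|=O_p(1)$, we obtain
$$
B'[JX]_K^+\widehat W=(JF)^+W+o_p(1),\qquad
\widehat S=T^{-1}W'\Pi_{JF}W+o_p(1). \tag{S.4}
$$

### S.2. Proof of Theorem 3.1

By (G2) and $\mathbb E\|F'\mathbf 1/T\|^2\lesssim K/(T\delta)$, we have $\|F'JF/T-I_K\|\to_p0$. Each entry of $F'V$ has mean zero by (G3) and variance $O(T/\delta)$ by (G1). Each entry of $F'E$ has mean zero and variance $O(T)$. Hence $\|F'J(V+E)\|/T\to_p0$.

It follows from (2.3) that $(JF)^+W=\Phi a+o_p(1)$, and then (S.4) gives $\widehat S\to_pa'a$. Since $a$ has rank $L$, the matrix $a(\widehat v_1,\dots,\widehat v_L)$ has an inverse of order $O_p(1)$. Consistency follows from (2.2) and (S.4). ∎

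### S.3. Proof of Theorem 3.2

Rotate the factors so that $F=(Z,G)$. The $K-L$ columns of $G$ are iid $N(0,R)$ and independent of $(Z,\epsilon)$. Let $\widetilde R=(K/T)R$. Its eigenvalues $d_1,\dots,d_T$ are uniformly bounded and sum to $K$. Put $\lambda_k(\omega)=2kc/(k^2c^2+\omega^2)$, the Fourier transform of $e^{-kc|x|}$.

**Lemma S.2.** For $k\ge1$ and continuous $\psi$,
$$
T^{-1}\operatorname{tr}\{R_k\psi(\widetilde R)\}\to\frac1{2\pi}\int_{\mathbb R}\lambda_k(\omega)\,\psi\{\lambda_1(\omega)\}\,d\omega .
$$
Moreover, for some $b>0$, at least $4K+1$ of the $d_j$ are at least $b$ when $T$ is large.

*Proof.* Both sides are integrals of $\psi$ against probability measures on a fixed bounded interval. It therefore suffices to take $\psi(x)=x^i$ with $i\ge1$. The left side is then the average over $t_0$ of
$$
(K/T)^i\sum_{t_1,\dots,t_i}\rho^{k|t_0-t_1|}\rho^{|t_1-t_2|}\cdots\rho^{|t_i-t_0|}.
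$$
Since $\rho=\exp[-\{c+o(1)\}K/T]$, these sums are uniformly bounded. Suppose that $t_0$ is at distance at least $T/\sqrt K$ from both ends of the sample, which excludes a vanishing fraction of values. Then the display is a Riemann sum of mesh $K/T$. It converges, uniformly in $t_0$, to the value at zero of the convolution of $e^{-kc|x|}$ with $i$ copies of $e^{-c|x|}$. Fourier inversion gives the limit.

For $k=1$, the left side equals $K^{-1}\sum_jd_j\psi(d_j)$. Choose $\psi$ so that $x\psi(x)$ lies between the indicators of $[2b,\infty)$ and $[b,\infty)$. The second claim follows because the Lebesgue measure of $\{\lambda_1\ge2b\}$ diverges as $b\downarrow0$. ∎

**Lemma S.3.** Let $P_1=\Pi_G$ and $P_2=TG(G'G)^{-2}G'$. Then $\|P_2\|=O_p(1)$ and, for each $k\ge1$,
$$
T^{-1}\operatorname{tr}(R_kP_1)\to_p\gamma_k,\qquad T^{-1}\operatorname{tr}(R_kP_2)\to_p\eta_k .
$$

*Proof.* We use the leave-one-out method of Silverstein and Bai (1995), working in an eigenbasis of $R$. In that basis, $G/\sqrt T$ has rows $(d_j/K)^{1/2}\xi_j'$, with $\xi_j$ iid $N(0,I_{K-L})$. For $i=1,2$, set
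$$
\Omega=G'G/T,\quad \Omega_j=\Omega-d_j\xi_j\xi_j'/K,\quad
\mu_i=K^{-1}\operatorname{tr}\Omega^{-i},\quad x_{ji}=K^{-1}\xi_j'\Omega_j^{-i}\xi_j .
$$

Choose two disjoint sets of $2K$ indices with $d_j\ge b$. Each $\Omega_j$ contains all the terms from at least one set. A standard Gaussian $2K\times(K-L)$ matrix has smallest singular value at least $0.4\sqrt K$ with probability tending to one. Hence, for some $b_1>0$, the events $\mathcal E_j=\{\Omega_j\succeq b_1I\}$ hold simultaneously with probability tending to one. In particular, $\|P_2\|=\|\Omega^{-1}\|=O_p(1)$.

*Off-diagonal entries.* Multiply the $\xi_j$ by independent random signs. This preserves their joint law and multiplies $(P_i)_{jl}$ by the product of two signs. Taking the second moment over the signs,
$$
\mathbb E_{\rm signs}\Big\{T^{-1}\sum_{j\ne l}(R_k)_{jl}(P_i)_{jl}\Big\}^2
\le2T^{-2}\|R_k\|^2\|P_i\|_F^2=O_p(1/K),
$$
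because $\|R_k\|/T=O(1/K)$.

*Diagonal entries.* The Sherman–Morrison formula gives
$$
(P_1)_{jj}=\frac{d_jx_{j1}}{1+d_jx_{j1}},\qquad (P_2)_{jj}=\frac{d_jx_{j2}}{(1+d_jx_{j1})^2}.
$$
The vector $\xi_j$ is independent of $\Omega_j$. On $\mathcal E_j$, the conditional variance of $x_{ji}$ is $O(1/K)$, and interlacing gives $|\operatorname{tr}\Omega_j^{-i}-\operatorname{tr}\Omega^{-i}|\le b_1^{-i}$. Thus $\mathbb E(|x_{ji}-\mu_i|;\mathcal E_j)\lesssim K^{-1/2}$. Write $\chi_j=\mu_1d_j/(1+\mu_1d_j)$. Since the $d_j$ are bounded and sum to $K$,
$$
\sum_j|(P_1)_{jj}-\chi_j|+\sum_j\Big|(P_2)_{jj}-\frac{\mu_2}{\mu_1}\chi_j(1-\chi_j)\Big|=O_p(\sqrt K). \tag{S.5}
$$

*The limits of $\mu_1$ and $\mu_2$.* As $\operatorname{tr}P_1=K-L$, (S.5) gives $K^{-1}\sum_j\chi_j\to_p1$. For fixed $\mu>0$, Lemma S.2 gives
$$
K^{-1}\sum_j\frac{\mu d_j}{1+\mu d_j}\to\frac{c\mu}{\sqrt{c^2+2c\mu}} .
$$
Both sides increase strictly in $\mu$, and $\kappa^2=c^2+2\kappa$. Hence $\mu_1\to_p\kappa/c$.

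At $\mu=\kappa/c$, the function $\mu\lambda_1/(1+\mu\lambda_1)$ equals $\chi(\omega)=2\kappa/(\kappa^2+\omega^2)$. The functions $\chi$ and $\chi^2$ are the Fourier transforms of $e^{-\kappa|x|}$ and $(\kappa^{-1}+|x|)e^{-\kappa|x|}$, respectively. Therefore $K^{-1}\sum_j\chi_j(1-\chi_j)\to_p1-\kappa^{-1}$. Since $\operatorname{tr}P_2=K\mu_1$, (S.5) yields
$$
\mu_2/\mu_1\to_p(\kappa/c)/(1-\kappa^{-1}).
$$

*Evaluation.* The errors in (S.5) contribute $O_p(K^{-1/2})$ to the normalized traces. By Lemma S.2 and Parseval's identity, the first trace converges to $\int e^{-(\kappa+kc)|x|}dx=\gamma_k$. The second converges to
$$
\frac{\kappa/c}{1-\kappa^{-1}}\Big\{\frac{2(1-\kappa^{-1})}{\kappa+kc}-\frac{2}{(\kappa+kc)^2}\Big\}
=\frac{2\kappa}{c(\kappa+kc)^2}\Big(kc+\frac{c^2}{\kappa-1}\Big)=\eta_k .\qquad∎
$$

We now prove the theorem in three steps.

*Step 1: bilinear forms.* Let $Q\in\{I,P_1,P_2\}$. For square-integrable functions $\psi_1,\psi_2$, the form
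$$
T^{-1}\sum_{s,t}Q_{st}\psi_1(z_s)\psi_2(z_t)
$$
differs from its mean given $G$ by $o_p(1)$. For smooth functions with bounded gradients, this holds because (G1) bounds the conditional variance by a multiple of $\|Q\|^2/(T\delta)$. The general case follows by $L^2$ approximation.

Mehler's formula shows that rows $s$ and $t$ of $V$ have cross-covariance $\sum_{k\ge2}\rho^{k|s-t|}A_k$. Given $F$, the rows of $E$ are independent, centered, and bounded. Normalized forms that are linear in $E$ are therefore $O_p(T^{-1/2})$. Also $\mathbb E\|P_1E\|_F^2\lesssim K=o(T)$ and $P_2=P_1P_2P_1$.

Write $\bar V=V+E$ and $\bar Z=(\mathbf 1,Z)$. By (G3) and Lemma S.3,
$$
\bar Z'Q\bar V/T\to_p0,\qquad
\bar V'P_1\bar V/T\to_p\sum_{k\ge2}\gamma_kA_k,\qquad
\bar V'P_2\bar V/T\to_pN. \tag{S.6}
$$
The limits pass through the sums because $|T^{-1}\operatorname{tr}(R_kQ)|\le\|Q\|$ and $\sum_kA_k$ converges.

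*Step 2: the regression.* By interlacing and Lemma S.2, $J\widetilde RJ$ has at least $4K$ eigenvalues that are at least $b$. The Gaussian singular value bound then gives $\|(F'JF/T)^{-1}\|=O_p(1)$, so (S.4) applies.

By (G2), $\|F\|=O_p(\sqrt T)$. Together, these two bounds show that the Gram matrix of $(\mathbf 1,F)/\sqrt T$ has an inverse of order $O_p(1)$. The same then holds for its Schur complement $\bar Z'(I-P_1)\bar Z/T$.

In the regression of $\bar V$ on $(\bar Z,G)$, the coefficient on $\bar Z$ is
$$
\{\bar Z'(I-P_1)\bar Z\}^{-1}\bar Z'(I-P_1)\bar V=o_p(1)
$$
by (S.6). The coefficient on $G$ is therefore $G^+\bar V+o_p(1)$. With (2.3), this gives
$$
(JF)^+W=\begin{pmatrix}a\\ G^+\bar V\end{pmatrix}+o_p(1),\qquad
(G^+\bar V)'G^+\bar V=\bar V'P_2\bar V/T\to_pN. \tag{S.7}
$$
Hence $\Pi_{JF}W=J(Za+P_1\bar V)+o_p(\sqrt T)$. Now (S.4), (S.6), and $\bar Z'\bar Z/T\to_pI$ give $\widehat S\to_pS$.

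*Step 3: positivity.* All $\gamma_k$ and $\eta_k$ are positive. Thus $Nv=0$ exactly when $v'\tau$ is affine, and $Sv=0$ exactly when $v'\tau$ is constant. Since $\tau$ is bounded, $N$ and $S$ have the same kernel.

The matrix $S\succeq A_1$ has at least $L$ positive eigenvalues. For $l\le L$, the vector $\widehat v_l$ is therefore asymptotically orthogonal to this kernel. So $\widehat v_l'N\widehat v_l$ exceeds a positive constant with probability tending to one. By (2.2), (S.4), and (S.7),
$$
\sin^2\theta_l=\frac{\widehat v_l'N\widehat v_l}{\widehat v_l'(A_1+N)\widehat v_l}+o_p(1).
$$
This proves (ii), and it proves (iii) because $\ell\ge\sin\theta_1$.

Finally, let $\epsilon_t$ be Gaussian with distribution function $\Psi$, and let $q_1<\dots<q_{H-1}$ be the cut points. Up to an additive constant,
$$
v'\tau(z)=\sqrt H\sum_{h<H}(v_h-v_{h+1})\Psi\{q_h-g(z)\}.
$$
As $a\ne0$, the range of $g$ contains an interval. Distinct translates of a Gaussian density are linearly independent on every interval. Hence $v'\tau$ is constant exactly when all coordinates of $v$ are equal, and $S$ has rank $H-1$. ∎

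### S.4. Proof of Theorem 4.1

Let $D$ be the contrast matrix, and put $\sigma^2=\min(m^2\delta,1/\delta)\ge1$.

*Step 1: the contrasted factors are well conditioned.* We claim that
$$
\|DRD'\|\lesssim\sigma^2,\qquad (DRD')_{bb}\gtrsim\sigma^2. \tag{S.8}
$$
Let $\{\xi_t\}$ be a scalar AR(1) process with covariance $R$, and let $v\in\mathbb R^n$. The partial sums $h_t$ of $D'v$ vanish at the end of every block, and $\sum_th_t^2\le m^2\|v\|^2$. Summation by parts gives $v'D\xi=\sum_th_t(\xi_t-\xi_{t+1})$.

Since $|1-e^{i\omega}|\le2|1-\rho e^{i\omega}|$, the differenced process has spectral density at most $8\delta$. Thus $\|DRD'\|\le\min(8m^2\delta,2/\delta)$. Retaining only the innovations in the second half of a block gives
$$
(DRD')_{bb}\ge\frac{1-\rho^2}{2m}\sum_{i=1}^m\Big(\frac{1-\rho^i}{\delta}\Big)^2
\gtrsim\delta\min(m,1/\delta)^2=\sigma^2 .
$$
This proves (S.8). By (G2) and $K/n\to0$, all eigenvalues of $(DF)'DF$ lie between fixed positive multiples of $n\sigma^2$ with probability tending to one.

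*Step 2: the nonlinear remainder.* Let $r:\mathbb R^L\to\mathbb R$ satisfy the conditions of (G3) and have two continuous derivatives of polynomial growth. Write $\mathbf r=(r(z_t))_{t\le T}$. We show that
$$
\mathbb E\|D\mathbf r\|^2\lesssim n\sigma^2,\qquad
\mathbb E\|F'D'D\mathbf r\|^2\lesssim n^2\sigma^4\Big(\frac Kn+\frac1{T\delta}\Big). \tag{S.9}
$$

If $m\delta\ge1$, the first bound follows from (G1). Otherwise, each entry of $D\mathbf r$ is $(2m)^{-1/2}$ times a sum of $m$ differences at lag $m$. By (S.1), its second moment is $O(m^2\delta)$.

For the second bound, let $Y$ have rows $\mathbb E(f_t'\mid z_s,\ s\in\mathbb Z)$. Denote the columns of $F$ and $Y$ by $F_j$ and $Y_j$. Both $Y_j$ and $F_j-Y_j$ have covariance at most $MR$, and the latter is independent of $Z$. By (S.8),
$$
\sum_j\mathbb E\{(F_j-Y_j)'D'D\mathbf r\}^2\lesssim Kn\sigma^4 .
$$

The rows of $Y$ have spectral density $\mathcal S\Phi(\Phi'\mathcal S\Phi)^{-1}\Phi'\mathcal S$. This matrix has rank $L$ and is dominated by $\mathcal S$, so its trace is at most $LMs_\delta$. Consequently, for each block $b$,
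$$
\sum_j\mathbb E(DY_j)_b^2\lesssim\sigma^2 . \tag{S.10}
$$

By (G3), $Y_j'D'D\mathbf r$ has mean zero. The joint covariance of $(Y_j,\operatorname{vec}Z)$ is at most $2M\,I_{L+1}\otimes R$. Hence (G1) gives
$$
\mathbb E(Y_j'D'D\mathbf r)^2\lesssim\|DRD'\|\,\mathbb E\|D\mathbf r\|^2+\sum_{l=1}^L\mathbb E(v_{jl}'Rv_{jl}),
$$
where $(v_{jl})_t=\partial_lr(z_t)\,(D'DY_j)_t$. The first terms sum over $j$ to $O(Kn\sigma^4)$. For the others, we use the Cauchy–Schwarz inequality, Gaussian fourth moments, and (S.10).

- If $m\delta\ge1$, then $\sum_j\mathbb E\|v_{jl}\|^2\lesssim n\sigma^2$ and $\|R\|\le2\sigma^2$. The total is $O(n\sigma^4)$.
- If $m\delta<1$, let $t_b$ be the first time in block $b$. Write $v_{jl}=D'v^{\circ}_{jl}+v^{*}_{jl}$, where $(v^\circ_{jl})_b=\partial_lr(z_{t_b})(DY_j)_b$. Then $\sum_j\mathbb E\|v^\circ_{jl}\|^2\lesssim n\sigma^2$. Applying (S.1) to $\partial_lr$ gives $\sum_j\mathbb E\|v^*_{jl}\|^2\lesssim m\delta\,n\sigma^2$. By (S.8) and $\|R\|\le2/\delta$, the total is $O(n\sigma^4+mn\sigma^2)$. In this case $mn\sigma^2\asymp n^2\sigma^4/(T\delta)$.

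This proves (S.9).

*Step 3: uniformity in the cut points.* Let $\mathcal Q$ be a compact interval containing the population cut points in its interior. For $q\in\mathcal Q$, decompose as in (2.3):
$$
1\{y_{t+1}\le q\}=a_{0,q}+a_q'z_t+r_q(z_t)+e_{q,t}.
$$
By Assumption 3.3, both $r_q$ and $\partial_qr_q$ meet the conditions of Step 2, uniformly in $q$. A smooth vector function satisfies
$$
\sup_{\mathcal Q}\|\psi\|^2\lesssim\int_{\mathcal Q}(\|\psi\|^2+\|\partial_q\psi\|^2)\,dq.
$$
Thus (S.9) holds for $r_q$ with a supremum over $q$ inside the expectations.

For any $F$-measurable vectors $h_t$,
$$
\mathbb E\Big(\sup_q\Big\|\sum_th_te_{q,t}\Big\|^2\,\Big|\,F\Big)\le16\sum_t\|h_t\|^2 .
$$
To see this, symmetrize, order the responses, and apply Doob's inequality to the resulting partial sums. Take $h_t$ to be the columns of $D$, and then those of $F'D'D$. This gives
$$
\mathbb E\sup_q\|De_q\|^2\lesssim n,\qquad \mathbb E\sup_q\|F'D'De_q\|^2\lesssim Kn\sigma^2 .
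$$

*Step 4: conclusion.* Let $\widehat a$ be the matrix $a$ evaluated at the sample cut points, so that $\widehat a\to_pa$. Since $D\mathbf 1=0$ and $\sigma\ge1$, Steps 1–3 give $\|D\widehat W\|=O_p(\sigma\sqrt n)$ and
$$
\|(DF)^+D\widehat W-\Phi\widehat a\|^2=O_p\{K/n+1/(T\delta)\}.
$$
Put $\Delta^2=K/n+1/(T\delta)+1/p$. Lemma S.1 with $\nu=\sigma\sqrt n$ yields
$$
\sqrt p\,\widehat\Gamma=\sqrt p\,B(B'B)^{-1}\Phi\widehat a+O_p(\Delta).
$$
With probability tending to one, the leading term has rank $L$ and its $L$th singular value is bounded away from zero. By (S.3), $\widetilde\zeta$ is within $O_p(\Delta)$ of an orthonormal basis $\zeta_0$ of the column space of that term. The matrix $B'\zeta_0/\sqrt p$ has the same column space as $\Phi$, and its singular values are at least $M^{-1/2}$. Hence $\ell(\widetilde\zeta)=O_p(\Delta)$. ∎

### S.5. Proof of Theorem 4.2

The idea is that the responses are nearly determined by the values of the indices at $K/2$ dates, and these values leave half of $\Phi$ unknown.

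Choose $\lfloor K/2\rfloor$ dates so that every $t\le T$ has a chosen date $t^*$ with $|t-t^*|\lesssim T/K$. Let $\Pi$ project onto the span of the factors at these dates, and put $d=\operatorname{rank}(I-\Pi)$. Almost surely $d=\lceil K/2\rceil$. Let $\mathcal G$ be the $\sigma$-field generated by $F$, $U$, and $\Pi\Phi$.

Define a second law $\mathbb P_0$, under which $(F,U,\Phi)$ is distributed as before but $y_{t+1}=g(z_{t^*})+\epsilon_{t+1}$. By (S.1), applied conditionally on $\Phi$,
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)
=\frac{1}{2\operatorname{var}\epsilon_t}\sum_t\mathbb E\{g(z_t)-g(z_{t^*})\}^2
\lesssim\frac{T^2\delta}{K}\lesssim K. \tag{S.11}
$$

Let $\phi_1$ be the first column of $\Phi$, and put $\varrho=\|(I-\Pi)\phi_1\|$. Then $\varrho^2\to_p1/2$. Given $\mathcal G$, rotation invariance makes $e=(I-\Pi)\phi_1/\varrho$ uniform on the unit sphere of the range of $I-\Pi$. Each $z_{t^*}=(\Pi\Phi)'f_{t^*}$ is $\mathcal G$-measurable. Under $\mathbb P_0$, the vector $e$ therefore remains uniform given $\mathcal G$ and the responses.

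Let $\mathcal A=\{\ell(\widehat\zeta)\le\beta,\ \varrho\ge1/2\}$, with $\beta<1/4$. On $\mathcal A$, the vector $e$ lies within $2\beta$ of the column space of $(I-\Pi)B'\widehat\zeta$, which has dimension at most $L$. The squared distance from a uniform unit vector in $\mathbb R^d$ to a fixed $L$-dimensional subspace has the $\mathrm{Beta}\{(d-L)/2,L/2\}$ law. Integrating its density gives, for large $d$,
$$
\mathbb P_0(\mathcal A)\le C_Ld^{L/2}(2\beta)^{d-L}\le(4\beta)^{d-L}.
$$

The data processing inequality implies
$$
\mathbb P(\mathcal A)\log\{1/\mathbb P_0(\mathcal A)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2 .
$$
With (S.11), we obtain $\limsup\mathbb P\{\ell(\widehat\zeta)\le\beta\}\le C/\log\{1/(4\beta)\}$. The constant $C$ depends neither on $\beta$ nor on the estimator. Taking $\beta$ small proves the theorem. ∎

### S.6. Proof of Corollary 4.1

Sufficiency follows from Theorems 3.1 and 4.1.

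If $K\ne o(T\delta_0)$, there is $c>0$ such that $cK/T\ge\delta_0$ along a subsequence. Apply Theorem 3.2(iii) along that subsequence with $\delta=cK/T$.

If $K\ne o(T\sqrt{\delta_0})$, apply Theorem 4.2 along a subsequence with $\delta=\delta_0$ and $\alpha=1/2$. For each $T$, choose a deterministic $\Phi$ at which $\mathbb P\{\ell\le\beta\}$ is at most its average over $\Phi$. ∎
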